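# The exact minimax constant of sparse linear regression under correlated Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant of the minimax risk of $k$-sparse linear regression when the $p$ covariates are Gaussian with an arbitrary well-conditioned covariance matrix. The result holds for every well-conditioned quadratic loss, as $k\to\infty$, $k/p\to0$ and $k\log(p/k)/n\to0$. The risk is equivalent to $2\sigma^2\frac kn\max_m\omega_m\log(m/k)$, where $\omega_1\ge\dots\ge\omega_p$ are effective variances defined by a packing problem. For prediction, the constant does not depend on the correlations. For estimation under an autoregressive design with parameter $\rho$, it is multiplied by $\max\{1,1/(2-2|\rho|)\}$, so that correlation has no cost up to $|\rho|=1/2$. The constant is attained, up to any prescribed factor $1+\varepsilon$, by a polynomial-time screening procedure which knows the covariance matrix but neither the sparsity nor the noise level.

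## 1. Introduction

Sparse linear regression is a reference model of high-dimensional learning. One observes
$$y=X\beta+\sigma z,\tag{1.1}$$
where the rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors, $z\sim\mathcal N(0,I_n)$ is independent of $X$, $\sigma>0$, and $\beta$ has at most $k$ nonzero entries. Our object of study is the minimax risk
$$R^\star\triangleq\inf_{\hat\beta}\ \sup_{\|\beta\|_0\le k}\ \mathbb E\,(\hat\beta-\beta)^\top H(\hat\beta-\beta).\tag{1.2}$$
The choice $H=I$ gives the estimation error, and $H=\Sigma$ gives the excess prediction error on a new sample.

For well-conditioned designs, the minimax rate is $\sigma^2k\log(p/k)/n$, see [15, 18]. This rate is achieved without knowledge of $k$ by SLOPE [4], that is, least squares penalized by a sorted $\ell_1$ norm, and by its square-root version [3, 5, 16]. The upper and lower bounds in these works differ by factors which depend on $\Sigma$. They therefore do not say how much accuracy is lost to correlation.

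The exact constant is known in the absence of correlation. For orthogonal designs, Donoho *et al.* [6] showed that it equals $2$, and Abramovich *et al.* [1] attained it adaptively. Su and Candès [17] proved that the same constant governs (1.1) for $\Sigma=I$, in probability, and that SLOPE achieves it. Guo *et al.* [8] obtained the constant for the expected loss, again for $\Sigma=I$.

These analyses use the fact that small sets of columns of $X$ are nearly orthogonal. Without this property, the Lasso has a bias which depends on the correlations within the support [2]. Sharp results for correlated designs have been obtained for another criterion: Jin, Zhang and Zhang [11] found the optimal exponent of the Hamming error of variable selection, for randomly located signals and sparse Gram matrices. To our knowledge, the constant in (1.2) has remained open under nonvanishing correlations, even for $\Sigma_{ij}=\rho^{|i-j|}$.

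We settle this question for all well-conditioned pairs $(\Sigma,H)$, with no assumption of sparsity, decay or stationarity on either matrix. The upper bound comes from an iterative screening procedure with two tests. The first is a chi-square test on small connected sets of strongly correlated variables, a device taken from [11], used here with a threshold adapted to each set. The second detects the cumulative effect of many weak correlations.

Section 2 fixes the notation and Section 3 reduces (1.1) to a sequence model. Section 4 states our results and describes the estimator. Section 5 evaluates the constant for several designs. The proofs of the general results are gathered in Appendices A and B.

## 2. Notations

We write $[p]=\{1,\dots,p\}$ and $L=\log(p/k)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_G^2=v^\top Gv$. For $B\subseteq[p]$, the vector $v_B$ agrees with $v$ on $B$ and vanishes elsewhere. We identify it with an element of $\mathbb R^B$ when it is multiplied by the principal submatrix $G_{BB}$. The $j$th largest absolute entry of $v$ is $|v|_{[j]}$. Soft thresholding, $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$, acts entrywise.

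Our statements involve a conditioning parameter $\kappa\ge1$ and an accuracy parameter $\eta\in(0,1/4]$. The letter $K$ denotes positive constants depending only on $\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(\kappa,\eta)$. Their values may change from line to line.

## 3. Sharp minimaxity: main concepts

Suppose first that a $k$-sparse vector is observed in standard white noise. A coefficient slightly smaller than $\sqrt{2L}$ cannot be located, because many null coordinates look larger. A coefficient slightly larger can be located, and estimating it then costs only $O(1)$. To first order, the minimax risk $2kL$ is thus the largest energy which can be hidden from the statistician.

Regression can be brought to a similar form by debiasing a preliminary estimate [10, 19] on fresh data, as in [14]. Given a fixed $\beta^0\in\mathbb R^p$ and $N$ observations from (1.1), let
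$$y'=y-X\beta^0,\qquad \tilde\beta=\beta^0+\tfrac1N\Sigma^{-1}X^\top y',\qquad \hat s=\tfrac1N\|y'\|.\tag{3.1}$$

**Lemma 3.1.** *Let $s^2=\sigma^2+\|\beta^0-\beta\|_\Sigma^2$. Then $\tilde\beta=\beta+\hat s(\xi+e)$, where $e$ is a function of $y'$ and, conditionally on $y'$, $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\Sigma^{-1}$. Moreover,*
$$\mathbb E\,\hat s^2=s^2/N,\qquad\mathbb E\,\hat s^2\|e\|^2=2\|\beta^0-\beta\|^2/N.$$

The proof is given in Appendix A.2. After division by $\hat s$, we are led to the model
$$w=\theta+\xi+e,\qquad\|\theta\|_0\le k,\qquad\xi\sim\mathcal N(0,\Gamma),\quad\Gamma\preceq\Sigma^{-1},\tag{3.2}$$
with $\theta$ and $e$ deterministic.

When $\Gamma=\Sigma^{-1}$, the detectability of a vector $v$ is measured by $\|v\|_\Sigma^2$, whereas missing it costs $\|v\|_H^2$. Several coefficients may cancel each other in the first norm and not in the second. Such a configuration is easier to hide, but it uses several of the $k$ available coordinates, and it may fit in only a few places. The minimax constant results from the balance between these three effects.

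## 4. Minimax risk under correlated designs

### 4.1. Working hypotheses

We assume throughout that $\Sigma$ and $H$ are known symmetric matrices satisfying
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\kappa^{-1}I\preceq H\preceq\kappa I.\tag{4.1}$$
Our results concern the regime
$$1\le k\le cp,\qquad k\log(p/k)\le cn,\tag{4.2}$$
for a small constant $c$. In particular, $p$ may be much larger than $n$.

### 4.2. The minimax constant

For a nonempty set $B\subseteq[p]$, define its *effective variance*
$$\omega(B)\triangleq\frac1{|B|}\ \max_{v\ne0,\ \mathrm{supp}(v)\subseteq B}\ \frac{\|v\|_H^2}{\|v\|_\Sigma^2}.$$
For $m\in[p]$, let
$$\omega_m\triangleq\max_{B_1,\dots,B_m\ \text{disjoint}}\ \min_{i\le m}\ \omega(B_i),\qquad\nu_k\triangleq2\max_{m\in[p]}\ \omega_m\log\frac mk.\tag{4.3}$$
The sequence $(\omega_m)$ is nonincreasing. Using (4.1), and singletons for the lower bounds, we have
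$$\omega(B)\le\kappa^2/|B|,\qquad\kappa^{-2}\le\omega_m\le\kappa^2,\qquad2\kappa^{-2}L\le\nu_k\le2\kappa^2L.\tag{4.4}$$

**Theorem 4.1.** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$, there is $c=c(\kappa,\varepsilon)>0$ such that, under (4.1) and (4.2),*
$$R^\star\le(1+\varepsilon)\,\frac{\sigma^2k\,\nu_k}{n}.$$
*If in addition $k\ge1/c$ or $H=\Sigma$, then*
$$R^\star\ge(1-\varepsilon)\,\frac{\sigma^2k\,\nu_k}{n}.$$

The two bounds are proved in Appendices B.3 and B.4. The condition $k\ge1/c$ only removes a rounding effect, since $k$ need not be a multiple of the size of the least favorable sets.

### 4.3. Screening rules

We now work in model (3.2). We construct a set $U$ of retained variables and estimate $\theta$ by $w_U$. Let
$$A=4\kappa^{3/2},\qquad\ell=\lceil A^2/\eta^2\rceil,\qquad\mu=\eta/(3\ell),\qquad T=\lceil\eta^{-2}\rceil.$$

Join two distinct indices $i,j$ by an edge if $\max\{|\Sigma_{ij}|,|H_{ij}|\}>\mu$. The rows of $\Sigma$ and $H$ have norm at most $\kappa$, so this graph has degree at most $2\kappa^2/\mu^2$. A *cluster* is a nonempty connected set of at most $\ell$ indices. Each cluster meets at most $Q$ clusters, itself included, for some $Q=Q(\kappa,\eta)$.

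For $G\in\{\Sigma,H\}$, the *weak part* $G^\circ$ is obtained from $G$ by setting to zero the diagonal and the entries indexed by edges. Its entries are at most $\mu$ in absolute value and its rows have norm at most $\kappa$. Since the degree is bounded, $\|G^\circ\|\le C$. This norm need not be small.

Given a level $\tau>0$, let $U_0$ be the union of the clusters $B$ with $\|w_B\|>A\tau$. Given $U_t$, set
$$r=w_{[p]\setminus U_t},\qquad u=\mathrm{soft}_{\eta\tau}(r).$$
The set $U_{t+1}$ is obtained by adding to $U_t$ every cluster $B$ such that
$$\omega(B)^{1/2}\,\big\|\Sigma_{BB}^{-1/2}(\Sigma r)_B\big\|>(1+\eta)\tau,\tag{4.5}$$
and every index $j$ such that
$$\max\{|(\Sigma^\circ u)_j|,\ |(H^\circ u)_j|\}>\eta\tau.\tag{4.6}$$

Test (4.5) limits the loss on an isolated discarded cluster to about $\tau^2$ per coordinate. Test (4.6) makes the discarded clusters behave as if they were isolated. Its threshold can be much smaller than $\tau$ because soft thresholding leaves few noise coordinates, and each of them is multiplied by an entry of size at most $\mu$.

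**Proposition 4.2.** *In model (3.2), if $k\le cp$ and $\tau^2=\lceil\nu_k\rceil$, then*
$$\mathbb E\min_{0\le t<T}\|w_{U_t}-\theta\|_H^2\le(1+K\eta)\,k\nu_k+C\|e\|^2.$$

The proof is given in Appendix B.1.

### 4.4. Efficient implementation

The level in Proposition 4.2 depends on $k$ and on a packing problem, and the best $t$ depends on $\theta$. We select both on held-out data. Given $\beta^0$ and $N$ fresh observations, a *refinement step* proceeds as follows.

1. Split the observations into two parts of sizes $N-\lceil\eta N\rceil$ and $\lceil\eta N\rceil$. Apply (3.1) to each, obtaining $(\tilde\beta^{(1)},\hat s_1)$ and $(\tilde\beta^{(2)},\hat s_2)$.
2. Run the screening rules on $w=\tilde\beta^{(1)}/\hat s_1$ for each integer $\tau^2$ between $1$ and $\lceil2\kappa^2\log p\rceil$. The vectors $\tilde\beta^{(1)}_{U_t}$, for all these levels and all $t<T$, are the *candidates*.
3. Return a candidate $\hat\beta$ closest to $\tilde\beta^{(2)}$ in the norm $\|\cdot\|_H$.

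**Proposition 4.3.** *If $\|\beta\|_0\le k\le cp$ and $N\ge C$, then*
$$\mathbb E\|\hat\beta-\beta\|_H^2\le(1+K\eta)\big(\sigma^2+\|\beta^0-\beta\|_\Sigma^2\big)\frac{k\nu_k}{N}.$$

The proof is given in Appendix B.2. A starting point with error of order $\sigma$ is therefore enough, provided that we refine it twice. We use square-root SLOPE [5, 16]:
$$\beta^0\in\arg\min_b\ \|y-Xb\|+J(b),\qquad J(b)=\sum_{j=1}^p\lambda_j|b|_{[j]},\quad\lambda_j=5\sqrt{\kappa\log(ep/j)}.\tag{4.7}$$
The final estimator solves (4.7) on the first $\lceil\eta n\rceil$ observations, refines the result on the next $\lceil\eta n\rceil$, and refines it again on the remaining ones. Besides the convex program (4.7), it requires four linear systems in $\Sigma$ and at most $C(np+p^2\log p)$ operations. It uses neither $k$ nor $\sigma$.

**Theorem 4.4.** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$, there are $\eta,c>0$, depending only on $(\kappa,\varepsilon)$, with the following property. Under (4.1) and (4.2), there is an event $\mathcal E$, determined by $X$ and not depending on $(k,\beta,\sigma)$, such that $\mathbb P(\mathcal E)\ge1-e^{-cn}$ and the final estimator satisfies*
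$$\sup_{\|\beta\|_0\le k}\mathbb E\big[\|\hat\beta-\beta\|_H^2\,\mathbf 1_{\mathcal E}\big]\le(1+\varepsilon)\frac{\sigma^2k\,\nu_k}{n}.$$

The proof is given in Appendix B.3. The event $\mathcal E$ is needed only for (4.7). It disappears in Theorem 4.1, where we start from best subset selection.

## 5. Examples

In this section, $\kappa$ is fixed, $k/p\to0$ and $kL/n\to0$.

### 5.1. Prediction

If $H=\Sigma$, then $\omega(B)=1/|B|$, so that $\omega_m=1$ for all $m$ and $\nu_k=2L$.

**Corollary 5.1.** *For every well-conditioned $\Sigma$, the minimax excess prediction error is $(2+o(1))\,\sigma^2k\log(p/k)/n$.*

### 5.2. Estimation under stationary designs

If $H=I$, then $\omega(B)=1/(|B|\,\lambda_{\min}(\Sigma_{BB}))$.

**Corollary 5.2.** *Let $H=I$ and $k\to\infty$. Let $\Sigma$ be the covariance matrix of $p$ consecutive terms of a fixed stationary sequence, and suppose that (4.1) holds for all $p$. Then*
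$$R^\star=(2+o(1))\,\omega_*\,\frac{\sigma^2k\log(p/k)}n,\qquad\omega_*=\sup_{B\subset\mathbb Z\ \mathrm{finite}}\ \frac1{|B|\,\lambda_{\min}(\Sigma_{BB})}.$$
*For $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$,*
$$\omega_*=\max\Big\{1,\ \frac1{2(1-|\rho|)}\Big\}.$$

The proof is given in Appendix B.5. In the autoregressive case, isolated coefficients are least favorable up to $|\rho|=1/2$, and cancelling adjacent pairs are least favorable beyond. For every $\rho\ne0$, $\omega_*$ is strictly smaller than $(1+\rho^2)/(1-\rho^2)$, the interior diagonal entry of $\Sigma^{-1}$, which is the variance seen by coordinatewise thresholding of a debiased estimate.

### 5.3. A design with few correlated variables

Let $H=I$. Let $\Sigma$ have unit diagonal, $\lfloor p^\alpha\rfloor$ disjoint pairs with correlation $\rho$, and no other correlation. Take $k=\lfloor p^\gamma\rfloor$ with $0<\gamma<\alpha<1$. A set with $\omega(B)>1$ must contain one of the pairs. Hence $\omega_m=\max\{1,1/(2-2|\rho|)\}$ for $m\le p^\alpha$, and $\omega_m=1$ otherwise. This gives
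$$R^\star=(2+o(1))\max\Big\{1-\gamma,\ \frac{\alpha-\gamma}{2(1-|\rho|)}\Big\}\frac{\sigma^2k\log p}{n}.$$
A vanishing fraction of the variables can thus determine the constant, so the maximum over $m$ in (4.3) is necessary.

## 6. Conclusions

We have expressed the first-order minimax risk of sparse regression through a sorted sequence of effective variances, for every well-conditioned Gaussian design and quadratic loss. A bounded number of screening rounds attains this risk up to a factor $1+\varepsilon$, adaptively in the sparsity and the noise level. Our procedure uses $\Sigma$, and our proofs use the two-sided bounds (4.1). Whether the same constant can be attained efficiently when $\Sigma$ is unknown, and what replaces (4.3) when the spectrum is unbounded, are left open.

## Appendix A. Miscellaneous results

### A.1. Some facts on Gaussian vectors and matrices

Let $\xi\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$ with $\Gamma\preceq\gamma I$. Let $\mathbf G$ be an $N\times d$ standard Gaussian matrix.

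- **(G1)** For $0\le t<1/2$, $\mathbb E\exp(t\|\xi\|^2/\gamma)\le(1-2t)^{-d/2}$.
- **(G2)** If $F$ is $\lambda$-Lipschitz, then $\mathrm{Var}\,F(\xi)\le\gamma\lambda^2$. A one-sided deviation of $F(\xi)$ by more than $x$ from its mean, or from a median, has probability at most $\exp(-x^2/(2\gamma\lambda^2))$, see [13].
- **(G3)** For a nonempty closed subset $\mathcal K$ of the unit sphere and $g\sim\mathcal N(0,I_d)$, we have $\mathbb E\min_{v\in\mathcal K}\|\mathbf Gv\|\ge\sqrt{N-1}-\mathbb E\max_{v\in\mathcal K}\langle g,v\rangle$, see [7].
- **(G4)** If $d\ge2$, $N-d\ge4$ and $t\ge1$, the smallest singular value of $\mathbf G$ satisfies $\mathbb P\big(s_{\min}^{-1}\ge et\sqrt N/(N-d+1)\big)\le t^{-(N-d)}$, see [9, Proposition 10.4].

### A.2. Proof of Lemma 3.1

Let $\delta=\beta-\beta^0$. The entries of $y'$ are independent $\mathcal N(0,s^2)$ variables. Given $y'$, the rows of $X$ are independent and Gaussian, with means $\Sigma\delta\,y'_i/s^2$ and covariance $\Sigma-\Sigma\delta\delta^\top\Sigma/s^2$. Consequently, given $y'$,
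$$\tilde\beta-\beta\sim\mathcal N\Big(\Big(\frac{\|y'\|^2}{Ns^2}-1\Big)\delta,\ \ \hat s^2\Big(\Sigma^{-1}-\frac{\delta\delta^\top}{s^2}\Big)\Big).$$
Define $\hat se$ as this conditional mean. The two identities follow from $\|y'\|^2/s^2\sim\chi^2_N$. ∎

### A.3. Starting points

The following bounds use standard arguments, see [3, 5, 15].

**Lemma A.1.** *Consider $N$ observations, with $\|\beta\|_0\le k\le p/e$ and $N\ge KkL$ for a sufficiently large $K$.*

*(a) The event $\mathcal E=\{\|Xh\|+J(h)\ge\frac12\sqrt N\|h\|_\Sigma\text{ for all }h\}$ has probability at least $1-e^{-N/50}$. The estimator (4.7) satisfies $\mathbb E[\|\beta^0-\beta\|_\Sigma^2\mathbf 1_{\mathcal E}]\le64\sigma^2$.*

*(b) A minimizer $\beta^0$ of $\|y-Xb\|$ subject to $\|b\|_0\le k$ satisfies $\mathbb E\|\beta^0-\beta\|_\Sigma^2\le K\sigma^2$.*

*Proof.* (a) Let $q\sim\mathcal N(0,\Sigma)$ and $Y=p^{-1}\sum_j\exp(q_j^2/(4\kappa))$. Then $Y\ge1$ and $\mathbb EY\le\sqrt2$. Since $j\exp(|q|_{[j]}^2/(4\kappa))\le pY$, we have $|q|_{[j]}^2\le4\kappa Y\log(ep/j)$. Hence $\langle q,h\rangle\le\frac25\sqrt Y\,J(h)$ for all $h$, and $\frac25\mathbb E\sqrt Y\le\frac12$.

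Let $\mathcal H=\{h:\|h\|_\Sigma=1,\ J(h)\le\sqrt N/2\}$. If $\mathcal H$ is empty, $\mathcal E$ always holds. Otherwise, (G3) applied to $\Sigma^{1/2}\mathcal H$ gives
$$\mathbb E\min_{h\in\mathcal H}\|Xh\|\ge\sqrt{N-1}-\sqrt N/4\ge0.7\sqrt N.$$
By (G2), this minimum is at least $\sqrt N/2$ with probability at least $1-e^{-N/50}$. The event $\mathcal E$ then holds by homogeneity.

Now let $h=\beta^0-\beta$ and $\bar\lambda^2=\sum_{j\le k}\lambda_j^2\le25\kappa k(L+2)$. Take a set $S\supseteq\mathrm{supp}(\beta)$ of size $k$. Assign $\lambda_1,\dots,\lambda_k$ to $S$ in decreasing order of $|\beta_j|$, and the other weights to its complement in decreasing order of $|h_j|$. The rearrangement inequality yields
$$J(\beta+h)\ge J(\beta)-\bar\lambda\|h\|+\sum_{j>k}\lambda_j|h|_{[j]}\ge J(\beta)+J(h)-2\bar\lambda\|h\|.$$
Comparing the objective values at $\beta^0$ and $\beta$, we obtain
$$\|Xh\|+J(h)\le2\sigma\|z\|+2\bar\lambda\sqrt\kappa\,\|h\|_\Sigma.$$
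For $K$ large, $2\bar\lambda\sqrt\kappa\le\sqrt N/4$. Thus $\|h\|_\Sigma\le8\sigma\|z\|/\sqrt N$ on $\mathcal E$.

(b) Here $h=\beta^0-\beta$ is $2k$-sparse and $\|Xh\|\le2\sigma\|z\|$. Let $\phi$ be the minimum of $\|Xv\|/\|v\|_\Sigma$ over nonzero $2k$-sparse vectors. It is the minimum of $\binom p{2k}\le e^{N/2}$ smallest singular values of $N\times2k$ standard Gaussian matrices, and $2k\le N/2$. By (G4), $\mathbb P(\sqrt N/\phi\ge2et)\le(e/t)^{N/2}$ for $t\ge1$. Therefore $\mathbb E[N/\phi^2]\le K$. The claim follows because $z$ is independent of $\phi$. ∎

## Appendix B. Proofs related to the minimax risk

### B.1. Proof of Proposition 4.2

Fix a set $S\supseteq\mathrm{supp}(\theta)$ of size $k$. Write $\mathrm{soft}=\mathrm{soft}_{\eta\tau}$ and $\zeta=\mathrm{soft}(\xi)$. The notation $o(\cdot)$ refers to $k/p\to0$ with $(\kappa,\eta)$ fixed, uniformly in all other quantities. By (4.4),
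$$\tau\to\infty,\qquad pe^{-\kappa^2\tau^2}\le p(k/p)^2=o(k).\tag{B.1}$$
Each index belongs to at most $Q$ clusters. There are therefore at most $Qp$ clusters and, for every vector $v$ and every $x>0$,
$$\#\{\text{clusters }B:\|v_B\|\ge x\}\le Q\|v\|^2/x^2.\tag{B.2}$$

We first show that noise alone rarely triggers a test.

**Lemma B.1.** *Each of the following collections has expected size $o(k)$:*

1. *the clusters $B$ with $\|\xi_B\|>A\tau/2$;*
2. *the clusters $B$ with $\omega(B)^{1/2}\|\Sigma_{BB}^{-1/2}(\Sigma\xi)_B\|>(1+\eta/2)\tau$;*
3. *for $G\in\{\Sigma,H\}$, the indices $j$ with $|(G^\circ\zeta)_j|>\eta\tau/3$.*

*Moreover, $\mathbb E(G^\circ\zeta)_j^2\le\kappa^3$ for every $j$.*

*Proof.* (1) Since $\Gamma\preceq\kappa I$, (G1) with $t=1/4$ bounds the probability for each cluster by $2^{\ell/2}e^{-\kappa^2\tau^2}$. We conclude by (B.1).

(2) Since $\Sigma\Gamma\Sigma\preceq\Sigma$, the vector $\Sigma_{BB}^{-1/2}(\Sigma\xi)_B$ has covariance at most $I$. Put $x_B=\tau^2/(2\omega(B))$. By (G1) with $t=1/(2+\eta)$, the probability for $B$ is at most $Ce^{-(1+\eta/2)x_B}$.

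List the clusters as $B_1,B_2,\dots$ by nonincreasing $\omega$. Among the first $i$ of them, a greedy choice gives $m=\lceil i/Q\rceil$ disjoint ones, so $\omega(B_i)\le\omega_m$. By (4.3), $x_{B_i}\ge\log(m/k)$. We also have $x_B\ge\tau^2/(2\kappa^2)$ for every $B$. The expected size is thus at most
$$Ce^{-\eta\tau^2/(8\kappa^2)}\;Q\sum_{m\ge1}\min\{1,(k/m)^{1+\eta/4}\}=o(k).$$

(3) Let $a$ be the $j$th row of $G^\circ$ and $F(x)=\langle a,\mathrm{soft}(x)\rangle$. This function is odd and $\kappa$-Lipschitz, so $\mathbb EF(\xi)^2\le\kappa^3$ by (G2). Consider the closed set
$$\mathcal D=\Big\{x:\ |F(x)|\le\frac{\eta\tau}6,\quad\sum_{i:\,|x_i|>\eta\tau/2}a_i^2\le\mu^2\Big\}.$$
Markov's inequality gives
$$\mathbb P(\xi\notin\mathcal D)\le\frac{36\kappa^3}{\eta^2\tau^2}+\frac{4\kappa^3}{\mu^2\eta^2\tau^2}\le\frac12$$
once $k/p$ is small. Apply (G2) to the distance to $\mathcal D$, for which $0$ is a median. With probability at least $1-e^{-\kappa^2\tau^2}$, we can write $\xi=x+d$ with $x\in\mathcal D$ and $\|d\|\le\sqrt{2\kappa^3}\,\tau$.

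A coordinate contributes to $F(\xi)-F(x)$ only if $|x_i|>\eta\tau/2$ or $|d_i|>\eta\tau/2$. Use the Cauchy–Schwarz inequality for the first kind and $|a_i|\le\mu$ for the second. Since $\mu\le\eta^3/(48\kappa^3)$,
$$|F(\xi)-F(x)|\le\mu\|d\|+\frac{2\mu\|d\|^2}{\eta\tau}\le\frac{6\kappa^3\mu\tau}\eta\le\frac{\eta\tau}6.$$
Hence $\mathbb P(|F(\xi)|>\eta\tau/3)\le e^{-\kappa^2\tau^2}$, and we conclude by (B.1). ∎

The sets $U_t$ depend on the noise. To control this dependence, we show that they are almost contained in a member of a small deterministic family.

Call a nonnegative random variable *negligible* if its expectation is at most $o(k\tau^2)+C\|e\|^2$. In particular, a variable with expectation at most $Ck$ is negligible. Call a random set $V\subseteq[p]$ *tame* if there is a deterministic family $\mathcal F$ of at most $e^{Ck}$ sets, each of size at most $Ck$, such that $\tau^2\min_{F\in\mathcal F}|V\setminus F|$ is negligible. A union of boundedly many tame sets is tame.

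**Lemma B.2.** *If $V$ is tame, then $\|\xi_V\|^2$ is negligible.*

*Proof.* We have
$$\|\xi_V\|^2\le\max_{F\in\mathcal F}\|\xi_F\|^2+4\kappa^3\tau^2\min_{F\in\mathcal F}|V\setminus F|+\sum_{j=1}^p(\xi_j^2-4\kappa^3\tau^2)_+.$$
By Jensen's inequality and (G1), the first term has expectation at most $4\kappa\log\sum_F2^{|F|/2}\le Ck$. The second is negligible by definition. Since $x_+\le4\kappa e^{x/(4\kappa)}$, the third has expectation at most $Kpe^{-\kappa^2\tau^2}$. ∎

**Lemma B.3.** *The sets $U_0,\dots,U_T$ are tame.*

*Proof.* The clusters meeting $S$ have a deterministic union of size at most $Q\ell k$. Any other cluster with $\|w_B\|>A\tau$ either belongs to collection 1 of Lemma B.1 or satisfies $\|e_B\|>A\tau/2$. By (B.2), $U_0$ is tame.

Assume that $U_t$ is tame. Put $I_t=S\setminus U_t$ and $W=S\cup U_t$. Let $\bar\theta$ be the vector $\theta$ with its entries clipped to $[-A\tau,A\tau]$. Singletons are clusters, so $|w_j|\le A\tau$ for $j\in I_t$, and hence $|w_j-\bar\theta_j|\le|\xi_j+e_j|$. Considering separately the coordinates in $I_t$, in $U_t$ and outside $W$, we obtain
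$$r=\bar\theta_{I_t}+\xi+f,\qquad u=\mathrm{soft}(\bar\theta_{I_t})+\zeta+f',\qquad\|f\|,\|f'\|\le2\|\xi_W\|+\|e\|.$$
By Lemma B.2, $\|f\|^2$ and $\|f'\|^2$ are negligible.

A cluster satisfying (4.5), or an index satisfying (4.6), therefore falls into one of three cases.

- It belongs to collection 2 or 3 of Lemma B.1.
- It satisfies $\|(\Sigma f)_B\|\ge\eta\tau/(4\kappa^{3/2})$, respectively $|(G^\circ f')_j|\ge\eta\tau/3$ for some $G\in\{\Sigma,H\}$.
- It satisfies the same inequality with $\bar\theta_{I_t}$ in place of $f$, respectively $\mathrm{soft}(\bar\theta_{I_t})$ in place of $f'$.

In the first two cases, $\tau^2$ times the number of indices involved is negligible, by Lemma B.1 and (B.2). The third case involves at most $Ck$ indices, by (B.2) and $\|\bar\theta_{I_t}\|\le A\tau\sqrt k$. These indices are determined by $I_t$, which takes at most $2^k$ values. Thus $U_{t+1}$ is tame. Since $T$ depends only on $\eta$, all constants depend only on $(\kappa,\eta)$. ∎

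We can now bound the loss. Put $\Lambda=\tau\sqrt k$ and
$$Z=\|\xi_{S\cup U_T}\|+\|e\|+\|(\Sigma\xi)_S\|+\|(\Sigma^\circ\zeta)_S\|+\|(H^\circ\zeta)_S\|.$$
By the three lemmas and $\mathbb E\|(\Sigma\xi)_S\|^2\le\kappa k$, the variable $Z^2$ is negligible. The remaining estimates hold for every realization of the noise.

The sets $U_t$ increase, so there is $t<T$ with
$$|S\cap(U_{t+1}\setminus U_t)|\le k/T\le\eta^2k.\tag{B.3}$$
Let $r$ and $u$ correspond to this $t$, and let $b=u_S=\mathrm{soft}(w_{S\setminus U_t})$. Then $\|b\|\le A\Lambda$ and $\|w_{S\setminus U_t}-b\|\le\eta\Lambda$. With $W=S\cup U_t$, we have $\theta-w_{U_t}=w_{S\setminus U_t}-(\xi+e)_W$ and $r=w_{S\setminus U_t}+(\xi+e)_{[p]\setminus W}$. It follows that
$$\|\theta-w_{U_t}-b\|\le\eta\Lambda+Z,\qquad\|r-b-\xi\|\le\eta\Lambda+Z,\qquad\|u-b-\zeta\|\le Z.\tag{B.4}$$

*The discarded signal consists of clusters.* Consider the connected components of the subgraph induced by $\mathrm{supp}(b)$. Their indices lie outside $U_0$ and satisfy $|w_j|>\eta\tau$. A component with at least $\ell$ indices would contain a cluster $B$ of size $\ell$ with $\|w_B\|>\eta\tau\sqrt\ell\ge A\tau$, contradicting the definition of $U_0$. Each component $B$ is thus a cluster, and $\|b_B\|\le A\tau$.

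Call a component *quiet* if it does not meet $U_{t+1}$, and let $P$ be the union of the quiet components. By (B.3), at most $\eta^2k$ components are not quiet, so
$$\|b-b_P\|\le A\eta\Lambda.\tag{B.5}$$

*Quiet components nearly decouple.* Let $G\in\{\Sigma,H\}$. No index of $P$ satisfies (4.6). The last inequality in (B.4) therefore gives $\|(G^\circ b)_P\|\le\eta\Lambda+CZ$. No edge joins two components, so for each quiet component $B$,
$$(Gb)_B=G_{BB}b_B+(G^\circ b)_B-G^\circ_{BB}b_B,\qquad\|G^\circ_{BB}\|\le\mu\ell\le\eta.$$
Let $G^\flat$ be the matrix with diagonal blocks $G_{BB}$, for $B$ quiet, and zeros elsewhere. We have shown that
$$\|(Gb)_P-G^\flat b\|\le K\eta\Lambda+CZ.\tag{B.6}$$

*Each quiet component has small loss.* Let $h=\Sigma^\flat b-(\Sigma r)_P$. By (B.6) and the second inequality in (B.4), $\|h\|\le K\eta\Lambda+CZ$. A quiet component $B$ does not satisfy (4.5). Hence
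$$\|b_B\|_H\le\sqrt{|B|\,\omega(B)}\ \big\|\Sigma_{BB}^{-1/2}\,\Sigma_{BB}b_B\big\|\le(1+\eta)\tau\sqrt{|B|}+\kappa^{3/2}\|h_B\|.$$
Since $|P|\le k$, Minkowski's inequality gives $(b^\top H^\flat b)^{1/2}\le(1+K\eta)\Lambda+CZ$.

Finally,
$$\|b\|_H^2=b^\top H^\flat b+\langle b_P,(Hb)_P-H^\flat b\rangle+\langle b-b_P,Hb\rangle.$$
By (B.5) and (B.6), the last two terms total at most $K\eta\Lambda^2+C\Lambda Z$. We absorb the products using $C\Lambda Z\le\eta\Lambda^2+C^2Z^2/\eta$. Together with the first inequality in (B.4), this yields
$$\|w_{U_t}-\theta\|_H^2\le(1+K\eta)\,k\tau^2+CZ^2.$$
The proposition follows by taking expectations, since $Z^2$ is negligible and $\tau^2=(1+o(1))\nu_k$. ∎

### B.2. Proof of Proposition 4.3

Let $s^2=\sigma^2+\|\beta^0-\beta\|_\Sigma^2$, and let $\beta^*$ be a candidate closest to $\beta$ in $\|\cdot\|_H$. By (4.4), the level $\tau^2=\lceil\nu_k\rceil$ belongs to the grid. Condition on the residual $y'$ of the first part and apply Proposition 4.2 with $\theta=\beta/\hat s_1$. This part has at least $(1-2\eta)N$ observations, so Lemma 3.1 gives
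$$\mathbb E\|\beta^*-\beta\|_H^2\le\big((1+K\eta)k\nu_k+C\big)s^2/N.$$

Let $Y$ be the maximum of $|\langle\tilde\beta^{(2)}-\beta,Hv\rangle|/\|v\|_H$ over the nonzero differences $v$ of two candidates, with $Y=0$ if there is none. The definition of $\hat\beta$ implies
$$\|\hat\beta-\beta\|_H^2-\|\beta^*-\beta\|_H^2\le2Y\|\hat\beta-\beta^*\|_H\le2Y\big(\|\hat\beta-\beta\|_H+\|\beta^*-\beta\|_H\big).$$
Hence $\|\hat\beta-\beta\|_H\le\|\beta^*-\beta\|_H+2Y$.

Condition now on the first part and on the residual of the second, and apply Lemma 3.1 to the second part. Then $Y\le\hat s_2(\max_i|g_i|+\sqrt\kappa\|e\|)$, where the $g_i$ are at most $C\log^2p$ centered Gaussian variables of variance at most $\kappa^2$. By (G1) and Jensen's inequality, $\mathbb EY^2\le Cs^2(\log\log p)/N$.

Since $k\log(p/k)\ge\log p$ for $1\le k\le p/e$, we have $C\log\log p=o(k\nu_k)$. We conclude with $(x+2Y)^2\le(1+\eta)x^2+CY^2$. ∎

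### B.3. Proof of Theorem 4.4 and of the upper bound in Theorem 4.1

For $c$ small, (4.2) ensures that the three subsamples satisfy the size conditions of Lemma A.1 and Proposition 4.3. Let $\mathcal E$ be the event of Lemma A.1(a) for the first subsample. It has probability at least $1-e^{-\eta n/50}$.

Let $\beta^1$ be the output of the first refinement. Conditioning on the first subsample and applying Proposition 4.3, we get
$$\mathbb E\big[\|\beta^1-\beta\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\le K\sigma^2\frac{k\nu_k}{\eta n}\le\eta\sigma^2,$$
where the last inequality uses (4.2) and (4.4).

The second refinement uses at least $(1-3\eta)n$ observations. Conditioning on the first two subsamples and applying Proposition 4.3 again gives
$$\mathbb E\big[\|\hat\beta-\beta\|_H^2\mathbf 1_{\mathcal E}\big]\le(1+K\eta)\,\sigma^2k\nu_k/n.$$
Theorem 4.4 follows by taking $\eta\le\varepsilon/K$. With the starting point of Lemma A.1(b), the same computation holds without $\mathbf 1_{\mathcal E}$. This proves the upper bound in Theorem 4.1. ∎

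### B.4. Proof of the lower bound in Theorem 4.1

We adapt the classical independent-blocks prior [12], replacing single spikes by least favorable configurations.

Let $m$ attain the maximum defining $\nu_k$, and take $m$ disjoint sets with $\omega(B)\ge\omega_m$. By (4.4), $\log(m/k)\ge L/\kappa^4$ and these sets have size at most $\kappa^4$. At least $m/\kappa^4$ of them therefore have a common size $d$. If $H=\Sigma$, necessarily $d=1$. For each of these sets $B$, choose a vector $v^B$ supported in $B$ with $\|v^B\|_\Sigma=1$ and $\|v^B\|_H^2\ge d\,\omega_m$. Put
$$q=\lfloor k/d\rfloor,\qquad M=\lfloor m/(\kappa^4k)\rfloor,\qquad a^2=2(1-\eta)\sigma^2(\log M)/n.$$
For $c$ small, under either hypothesis of the theorem, $qd\ge(1-\eta)k$ and $\log M\ge(1-\eta)\log(m/k)$. Moreover, $n$ and $M$ tend to infinity as $c\to0$.

Form $q$ disjoint groups of $M$ sets. Independently for each group $i$, draw $V_i$ uniformly among the $2M$ vectors $\pm v^B$ of that group. The vector $\beta=a\sum_iV_i$ is $k$-sparse. By independence and symmetry, $\mathbb E\|\beta\|_H^2\ge a^2qd\,\omega_m$. The minimax risk is at least the Bayes risk, and the groups have disjoint supports, so
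$$R^\star\ge\mathbb E\|\beta\|_H^2-\mathbb E\big\|\mathbb E[\beta\mid X,y]\big\|_H^2\ge a^2qd\,\omega_m-\kappa a^2\sum_{i=1}^q\mathbb E\big\|\mathbb E[V_i\mid X,y]\big\|^2.\tag{B.7}$$

By Jensen's inequality, the $i$th term of the sum can only increase if we also condition on $(V_j)_{j\ne i}$. The observation then reduces to $(X,aXV_i+\sigma z)$. Let $\pi_v$ be the resulting posterior probability that $V_i=v$. The vectors $v^B$ have disjoint supports and $\|v^B\|^2\le\kappa$. The squared norm of the posterior mean is therefore at most $\kappa\sum_v\pi_v^2\le\kappa\max_v\pi_v$. The quantity $\mathbb E\max_v\pi_v$ is the best possible probability of identifying $V_i$.

Let $\mathbb P_v$ be the law of $(X,aXv+\sigma z)$ and $\mathcal L_v=d\mathbb P_v/d\mathbb P_0$. For any rule with disjoint decision regions $D_v$,
$$\frac1{2M}\sum_v\mathbb P_v(D_v)\le\max_v\mathbb P_v\big(\mathcal L_v>M^{1-\eta/2}\big)+\frac{M^{1-\eta/2}}{2M}\sum_v\mathbb P_0(D_v).$$
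The last term is at most $M^{-\eta/2}$. Under $\mathbb P_v$, the ratio $\log\mathcal L_v/\log M$ has the law of
$$(1-\eta)\chi+g\sqrt{2(1-\eta)\chi/\log M},\qquad\chi\sim\chi_n^2/n,\quad g\sim\mathcal N(0,1),$$
with $\chi$ and $g$ independent. This tends to $1-\eta$ in probability as $n,M\to\infty$. Hence $\mathbb E\max_v\pi_v\le\eta/\kappa^4$ for $c$ small.

Since $d\,\omega_m\ge\kappa^{-2}$, (B.7) gives
$$R^\star\ge(1-\eta)\,a^2qd\,\omega_m\ge(1-\eta)^4\,\sigma^2k\nu_k/n.$$
It remains to take $\eta=\varepsilon/4$. ∎

### B.5. Proof of Corollary 5.2

Clearly $\nu_k\le2\omega_*L$. Conversely, a finite set $B$ contained in an interval of $D$ integers has $\lfloor p/D\rfloor$ disjoint translates in $[p]$. Thus $\nu_k\ge(2+o(1))\,\omega(B)L$ for every fixed $B$, and the first claim follows from Theorem 4.1.

For $\Sigma_{ij}=\rho^{|i-j|}$, condition (4.1) holds with $\kappa=(1+|\rho|)/(1-|\rho|)$. Singletons give $\omega(B)=1$, and adjacent pairs give $\omega(B)=1/(2-2|\rho|)$.

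Let $B=\{i_1<\dots<i_d\}$ with $d\ge2$, and put $\rho_j=\rho^{\,i_{j+1}-i_j}$. By the Markov property,
$$x^\top\Sigma_{BB}^{-1}x=\|x\|^2+\sum_{j<d}\frac{\rho_j^2(x_j^2+x_{j+1}^2)-2\rho_jx_jx_{j+1}}{1-\rho_j^2}.$$
The $j$th numerator is at most $\frac12|\rho_j|(1+|\rho_j|)(|x_j|+|x_{j+1}|)^2$, and $|\rho_j|\le|\rho|$. The largest Laplacian eigenvalue of a path on $d$ vertices is $2+2\cos(\pi/d)\le d$. Applying this bound to the vector with entries $(-1)^j|x_j|$ gives $\sum_{j<d}(|x_j|+|x_{j+1}|)^2\le d\|x\|^2$. Therefore
$$\omega(B)\le\frac1d+\frac{|\rho|}{2(1-|\rho|)}\le\frac1{2(1-|\rho|)}.\qquad∎$$
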